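# Sparse Expanders Match the Complete Graph in Load Balancing with Long Synchronization Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In large queueing networks, a scheduler can often reach only a few servers, and its information is refreshed only periodically. With fresh information, bounded degree is known to cause a loss that persists as the network grows. We show that delay can remove this loss completely. We consider identical exponential servers with finite buffers, Poisson arrivals at a common observed rate, and random routing with probabilities that are fixed between updates. Once the delay exceeds a threshold independent of the network size, the optimal drop rate on a bounded-degree expander *equals* that on the complete graph. For constant load and long-run average drops, we characterize the bounded-degree topologies that reach the complete-graph optimum, in the large-system limit, at some delay. They are exactly those whose local weak limit has a positive Cheeger constant. On these topologies and at long delays, the limiting problem reduces to classical mean field control of one queue. An explicit policy with $r$ rounds of neighbour messages per update then comes within $O(r^{-1/2})$ of the centralized optimum. For short delays and constant subcritical load, the smallest long-run gap possible at degree $d$ is instead positive, and is $e^{-\Theta(d)}$.

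## 1 Introduction

Load balancers in data centres and wireless networks face two restrictions. They can send jobs only to nearby servers, and they act on queue lengths that are out of date. Tahir, Cui and Koeppl [1] combined both in a model of finite queues on a bounded-degree graph, with routing decisions renewed every $\Delta$ time units. Using [3], they showed that the cost of each fixed policy converges as the graphs converge locally. They then searched for a near-optimal policy by reinforcement learning.

This leaves open what the optimal drop rate is, whether local policies can reach it, and how much is lost by making the network sparse. We answer these questions for long delays on expanding topologies, where nothing is lost. The reason is that a scheduler who must commit for a long time should move only a small part of its traffic. An expander can carry out every such small rebalancing in a single hop, because a node can accept jobs from one neighbour while passing its own arrivals to another.

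**Related work.** Mukherjee, Borst and van Leeuwaarden [6] asked which topologies match the complete graph under fresh information. They showed that a positive fraction of bounded-degree nodes rules this out. The expander architectures of Tsitsiklis and Xu [7] also use growing degree. Mitzenmacher [8] and Dahlin [9] showed that stale information should be used cautiously, and [2] treats it by mean field control (MFC) without a fixed graph.

For control on sparse graphs, Schmidt and Cui [4] give a dynamic programming principle on laws of rooted neighbourhoods, with value convergence over compact equicontinuous policy classes. Jiang, Neuman and Tuschmann [5] prove convergence of decentralized values under the stronger local-global topology, since local limits do not determine optimal values in general. The comparison with centralized policies in [19] assumes weak interaction. Our benchmark is the centralized optimum on the complete graph.

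The closest results we know are static. Expanders nearly match full flexibility for demands of bounded variation [10], and degree $O(\log(1/\eta))$ gives accuracy $\eta$ for random demands [11]. Here the demands are chosen by a controller, and we prove that delay makes their variation small enough for an exact match. We borrow Whittle's relaxation [12], the tracking of virtual states by Hong et al. [13], diffusive balancing [20], and rounding in a low eigenspace [15]. The role of nonamenability parallels the matching theorem of Lyons and Nazarov [14].

**Contributions.** (i) We prove that expanders and the complete graph have the same optimal drop rate at long delays, for every finite size. (ii) We give a local policy whose error is bounded through the Laplacian spectrum, uniformly in time. (iii) For constant load and long-run drops, we characterize the asymptotically optimal topologies, and determine the exponential order of the gap at short delays and subcritical load. (iv) In the constant-load, long-run setting, we show that neither the five topologies nor the symmetrized actions of [1] attain the optimum.

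## 2 Queueing System

### 2.1 Finite Queueing System

Let $G=(\mathcal N,\mathcal E)$ be a simple graph with $N$ nodes and degrees at most $d$. For $S\subseteq\mathcal N$, let $\partial S$ be the set of edges with exactly one end in $S$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

Each node has a scheduler and a queue with states $\mathcal Z=\{0,\dots,B\}$, $B\ge1$, and exponential service of rate $1$. Time is divided into epochs of length $\Delta>0$. In epoch $t$, each scheduler receives independent Poisson arrivals of rate $\lambda_t$. The load $(\lambda_t)$ is an exogenous Markov chain on a finite set $\Lambda\subset(0,\infty)$ with maximum $\bar\lambda$. As in [2], it is observed. Initial queue lengths are i.i.d. and independent of the load.

At the start of each epoch, a *policy* chooses a stochastic matrix $R(t)$ supported on the edges and the diagonal. It may use all loads and all queue lengths $Z(0),\dots,Z(t)$ observed so far, and may randomize. Scheduler $i$ sends each job independently to queue $j$ with probability $R_{ij}(t)$. Jobs that find a full queue are dropped.

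The *share* of queue $j$ is $x_j(t)=\sum_iR_{ij}(t)$, so the shares sum to $N$. Within the epoch, the queues are independent M/M/1/$B$ queues with arrival rates $\lambda_tx_j(t)$. For one such queue with rate $u$, let $P_u$ be its transition matrix over an epoch and $c(z,u)$ its expected number of drops from state $z$. Define
$$D_T=\frac1{N\Delta}\sum_{t<T}\sum_j\mathbb E\,c(Z_j(t),\lambda_tx_j(t)).$$
The discounted and long-run drop rates are
$$J_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t(D_{t+1}-D_t)\quad(0<\gamma<1),\qquad J_1=\limsup_{T\to\infty}D_T/T.$$
By summation by parts, a bound $D_T\le D_T'+\eta T$ for all $T$ implies $J_\gamma\le J'_\gamma+\eta$ for all $\gamma\in(0,1]$. Let $J^*_\gamma(G)$ be the infimum over policies, and let $K_N$ be the complete graph.

### 2.2 Mean Field System

A *plan* controls a single queue $Y_t$ with the same initial law. It draws a share $X_t\ge0$ from a kernel $\zeta_t(\cdot\mid Y_t,\lambda_{0:t})$, subject to
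$$\mathbb E[X_t\mid\lambda_{0:t}]=1,$$
and runs the queue at rate $\lambda_tX_t$. Let $J^{\rm MF}_\gamma$ be the infimum of the drop rate over plans. This is a classical MFC problem. Its state consists of the load and a distribution on $\mathcal Z$, and no graph appears in it.

Any non-anticipating share process satisfying the constraint yields a plan with the same cost. Take $\zeta_t$ to be its conditional law given $(Y_t,\lambda_{0:t})$; by induction, this preserves the law of $(\lambda_{0:t},Y_t,X_t)$. Applying this to a uniformly chosen node gives
$$J^{\rm MF}_\gamma\le J^*_\gamma(K_N)\le J^*_\gamma(G).\tag{1}$$

### 2.3 Delay and the Spread of Shares

Insert one extra job at a uniformly random time of an epoch, into a queue with arrival rate $u$. For a queue that started empty, let $p_-(u)$ be the probability that this causes an extra drop within the epoch. For a queue that started full, let $p_+(u)$ be the probability that it causes an extra drop or leaves the queue longer at the end.

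Call $\varepsilon>0$ a *spread bound* if, for every $\lambda\in\Lambda$,
$$p_+(\lambda)\le p_-(\lambda(1+\varepsilon)),\qquad\text{and, if }\varepsilon<1,\qquad p_+(\lambda(1-\varepsilon))\le p_-(\lambda).\tag{2}$$
We will see that shares outside $[1-\varepsilon,1+\varepsilon]$ are then never needed. For fixed $\omega,\delta>0$, the *heavy-traffic regime* means that $\Delta\ge\delta B^2$ and $|\lambda-1|\le\omega/B$ for all $\lambda\in\Lambda$.

**Proposition 2.1.** *A spread bound always exists. Moreover:*

*(a) For fixed $B$ and $\Lambda$, there is $C$ such that $C/\Delta$ is a spread bound for all large $\Delta$.*

*(b) In the heavy-traffic regime there are $C,B_0$, depending only on $\omega,\delta$, such that for $B\ge B_0$ the number $C/B$ is a spread bound and $J_\gamma^{\rm MF}\ge1/(CB)$.*

From now on, $\varepsilon$ denotes a spread bound.

### 2.4 Local Policy

Fix a plan, a capacity $\kappa\in(0,1/d]$ and a number of rounds $r\ge1$. Node $i$ stores a shadow queue length $Y_i$, initially $Z_i(0)$. In each epoch it acts as follows.

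1. Draw $X_i\sim\zeta_t(\cdot\mid Y_i,\lambda_{0:t})$. Clip it to a target $\bar X_i\in[1-\varepsilon,1+\varepsilon]$, using the levels that Lemma A.2 gives for the law of $X_t$ given $\lambda_{0:t}$.
2. Set $f_{ij}=0$ for each neighbour $j$. Then repeat $r$ times: compute $e_i=1-\sum_jf_{ij}-\bar X_i$, exchange it with the neighbours, and update
$$f_{ij}\leftarrow\operatorname{clip}_{[-\kappa,\kappa]}\Big(f_{ij}+\frac{e_i-e_j}{2d}\Big).$$
3. Send each job to neighbour $j$ with probability $f_{ij}^+$, and otherwise keep it.
4. At the end of the epoch, update $Y_i$ from the new queue length by the coupling of Lemma A.1.

The policy needs no node identities or ordering of neighbours. We treat the time taken by step 2 as negligible. Let $J_\gamma^r(G)$ be the infimum of its drop rate over plans and capacities.

### 2.5 Optimality Guarantees

Unless restricted, the statements hold for modulated load and all $\gamma\in(0,1]$. The proofs are in the Appendix. The first result involves no limit.

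**Theorem 2.2 (Finite systems).** *Suppose that $|\partial S|\ge d\varepsilon\min(|S|,N-|S|)$ for all $S\subseteq\mathcal N$. Then for every initial state and every policy on $K_N$, some policy on $G$ has $D_T$ no larger, for all $T$ simultaneously. In particular,*
$$J^*_\gamma(G)=J^*_\gamma(K_N).$$

By Proposition 2.1, this applies to any family of bounded-degree expanders once $\Delta$ exceeds a threshold independent of $N$. In heavy traffic it applies for every $\delta>0$, once $B$ is large.

Next, let $\nu_G(\beta)$ be the fraction of eigenvalues of the combinatorial Laplacian of $G$ that are smaller than $\beta$.

**Theorem 2.3 (Local policies).** *For every graph $G$ of degree at most $d$ and every $\beta\ge4d\varepsilon$, with $\nu=\nu_G(\beta)$,*
$$J^{\rm MF}_\gamma\le J^*_\gamma(G)\le J^r_\gamma(G)\le J^{\rm MF}_\gamma+\bar\lambda\varepsilon\Big(\sqrt{2\nu\log(\mathrm e/\nu)}+\frac{2d}{\beta\sqrt r}\Big).$$

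Now let graphs $G_n$ of degree at most $d$ converge in the local weak sense to a random rooted graph. Its *Cheeger constant* $\iota$ is the largest number such that, almost surely, $|\partial S|\ge\iota|S|$ for all finite sets $S$ of its nodes.

**Theorem 2.4 (Optimal topologies).**

*(a) If $\varepsilon<\iota^2/(8d^2)$, then $J^*_\gamma(G_n)\to J^{\rm MF}_\gamma$, and*
$$\limsup_nJ^r_\gamma(G_n)\le J_\gamma^{\rm MF}+\frac{4\bar\lambda\varepsilon d^2}{\iota^2\sqrt r}.$$

*(b) If $\iota=0$ and the load is constant, then $\liminf_nJ_1^*(G_n)>J_1^{\rm MF}$ for every $\Delta>0$.*

*Hence, for fixed $B$ and constant load, the following are equivalent: $\iota>0$; $J_1^*(G_n)\to J_1^{\rm MF}$ for some $\Delta$; and $J_1^*(G_n)\to J_1^{\rm MF}$ for all large $\Delta$.*

Part (a) does not require the finite graphs to be expanders. The last result covers arbitrary delays, and shows that some condition on the delay is necessary.

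**Theorem 2.5 (Arbitrary and short delays).**

*(a) Let $\Delta>0$ and $M=1+\varepsilon$. Let $G$ be $d$-regular, with all adjacency eigenvalues except the largest at most $d/(4\sqrt M)$ in absolute value. Then*
$$J^*_\gamma(G)\le J_\gamma^{\rm MF}+\bar\lambda\big(\mathrm e^{-d/(8M)}+\sqrt{M/N}\big).$$

*(b) For constant load $\lambda<1$ there is $\Delta_->0$, with $\Delta_-\ge(1-\lambda)(B+1)-1$, such that the following holds. For each $\Delta<\Delta_-$ there is $C=C(\lambda,B,\Delta)$ such that every graph of degree at most $d$, $d\ge1$, satisfies*
$$J_1^*(G)\ge J_1^{\rm MF}+\mathrm e^{-Cd}.$$

Taking $G=K_N$ in (a) shows that $J_\gamma^*(K_N)\to J_\gamma^{\rm MF}$ at every delay. By Friedman's theorem [17], random $d$-regular graphs have nontrivial eigenvalues at most $2\sqrt d$ in absolute value with high probability. So (a) applies to them when $d\ge64M$, and in the setting of (b) the best limiting gap is $\mathrm e^{-\Theta(d)}$.

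## 3 Topologies and Load Balancing Algorithms

### 3.1 Topologies

The $3$-regular tree has $\iota=1$. Thus every sequence of locally tree-like cubic graphs is asymptotically optimal once $\varepsilon<1/72$.

In contrast, all five topologies of [1] have $\iota=0$. Sets with small relative boundary are given by:

- intervals in the cycle;
- squares in the torus;
- in the cube-connected cycle, the $m2^m$ nodes spanned by $m$ consecutive cycle positions and their bits;
- long paths of degree-two nodes in the configuration model with degrees $\{2,3\}$;
- full subtrees ending at the leaves of the finite Bethe lattice.

By Theorem 2.4(b), none of them attains $J_1^{\rm MF}$ at constant load. In heavy traffic, however, their relative loss is small.

**Corollary 3.1.** *Fix $d,\omega,\delta$ and $\eta>0$. There are $r,B_0,N_0$ such that, in the heavy-traffic regime with $B\ge B_0$, every connected graph with degrees at most $d$ and $N\ge N_0$ satisfies $J^r_\gamma(G)\le(1+\eta)J^{\rm MF}_\gamma$.*

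### 3.2 Load Balancing Algorithms

A policy is *symmetrized*, as in [1], if each scheduler chooses only an offloading probability and spreads offloaded jobs uniformly over its neighbours. This restriction has a cost even on expanders. The second part of the next result shows that exact optimality is not confined to delays at which information is useless.

**Proposition 3.2.** *Let the load be constant.*

*(a) There is $\eta=\eta(\lambda,B,\Delta,d)>0$ such that every symmetrized policy, even a centralized one, has $J_1\ge J_1^{\rm MF}+\eta$ on every graph with degrees in $[1,d]$.*

*(b) There is an absolute constant $C$ such that, for $\lambda=1$, $\Delta=\delta B^2$ and $1/B\le\delta\le1$,*
$$J_1^{\rm MF}\le\frac{C\,\mathrm e^{-1/(C\delta)}}{\delta B}.$$

At $\lambda=1$, uniformly random routing on a regular graph has drop rate $1/(B+1)$. Taking $\delta$ small and then $B$ large, the optimum improves on this by an arbitrarily large factor within the range of Theorems 2.2 and 2.4(a).

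## 4 Conclusion

At long delays, bounded-degree expanders lose nothing against the complete graph, and classical mean field control determines their limiting optimal cost. For constant load and long-run drops, a positive Cheeger constant of the local limit is also necessary for asymptotic optimality.

Our thresholds are not optimized, and we do not claim that they cover the numerical parameters of [1]. It remains open whether a single critical delay separates the short and long regimes, and whether the converse extends to discounting and modulated load.

## References

[1] A. Tahir, K. Cui, H. Koeppl. Sparse mean field load balancing in large localized queueing systems. arXiv:2312.12973, 2023.

[2] A. Tahir, K. Cui, H. Koeppl. Learning mean-field control for delayed information load balancing in large queuing systems. ICPP, 2022.

[3] D. Lacker, K. Ramanan, R. Wu. Local weak convergence for sparse networks of interacting processes. Ann. Appl. Probab. 33, 2023.

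[4] T. Schmidt, K. Cui. Mean-field control on sparse graphs: from local limits to GNNs via neighborhood distributions. arXiv:2601.21477, 2026.

[5] Y. Jiang, E. Neuman, S. Tuschmann. Local-global convergence and optimal control on graphings. arXiv:2612.17380, 2026.

[6] D. Mukherjee, S. Borst, J. van Leeuwaarden. Asymptotically optimal load balancing topologies. Proc. ACM Meas. Anal. Comput. Syst. 2, 2018.

[7] J. Tsitsiklis, K. Xu. Flexible queueing architectures. Oper. Res. 65, 2017.

[8] M. Mitzenmacher. How useful is old information? IEEE Trans. Parallel Distrib. Syst. 11, 2000.

[9] M. Dahlin. Interpreting stale load information. IEEE Trans. Parallel Distrib. Syst. 11, 2000.

[10] M. Chou, G. Chua, C.-P. Teo, H. Zheng. Process flexibility revisited: the graph expander and its applications. Oper. Res. 59, 2011.

[11] X. Chen, J. Zhang, Y. Zhou. Optimal sparse designs for process flexibility via probabilistic expanders. Oper. Res. 63, 2015.

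[12] P. Whittle. Restless bandits: activity allocation in a changing world. J. Appl. Probab. 25A, 1988.

[13] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. NeurIPS, 2023.

[14] R. Lyons, F. Nazarov. Perfect matchings as IID factors on non-amenable groups. European J. Combin. 32, 2011.

[15] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. J. ACM 62, 2015.

[16] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 2009.

[17] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, 2008.

[18] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. Ann. Probab. 35, 2007.

[19] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

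[20] G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. J. Parallel Distrib. Comput. 7, 1989.

## A Proofs

### A.1 The Effect of One Job

A queue is driven by a *free walk*, which moves up at rate $u$ and down at rate $1$. Let $W$ be this walk on $\{-1,\dots,B\}$, absorbed at both ends. Two queues driven by the same walk from $z$ and $z+1$ equal $W$ and $W+1$ until absorption, when they merge. The longer queue has one extra drop exactly when absorption occurs at $B$.

For $h:\mathcal Z\to\mathbb R$, put $Q_h(z,u)=c(z,u)+P_uh(z)$. Put $\nabla h(z)=h(z+1)-h(z)$ for $0\le z<B$, with $\nabla h(-1)=0$ and $\nabla h(B)=1$. Then
$$Q_h(z+1,u)-Q_h(z,u)=\mathbb E^u_z\,\nabla h(W_\Delta)\qquad(z<B).\tag{3}$$
Differentiating the Poisson series for the arrivals term by term gives
$$\partial_uQ_h(z,u)=\int_0^\Delta\mathbb E^u_z\,\nabla h(W^{(\tau)}_\Delta)\,d\tau,\tag{4}$$
where the queue starts at $z$, and $W^{(\tau)}$ starts at time $\tau$ from the current queue length. If $\nabla h$ is nondecreasing, monotone coupling shows that (4) is nondecreasing in $z$ and $u$.

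This applies to $h=0$ and to $h=\mathrm{id}$. Since $\Delta p_-(u)=\partial_uc(0,u)$ and $\Delta p_+(u)=\partial_uQ_{\rm id}(B,u)$, both $p_\pm$ are nondecreasing, and
$$\partial_uc(z,u)\ge\Delta p_-(u),\qquad\partial_uQ_{\rm id}(z,u)\le\Delta p_+(u).\tag{5}$$

Let $q_u(z)\propto u^z$ be the stationary law of the queue. Its drop rate is $\ell(u)=uq_u(B)=u-1+q_u(0)$. Let $\phi_u(z)$ be the probability that $W$, started at $z$, is eventually absorbed at $B$. For $u>0$ it is strictly increasing in $z$ and nondecreasing in $u$.

**Proof of Proposition 2.1.** We have $p_+(\lambda)<1$, and $p_-(u)\to1$ as $u\to\infty$. So all large $\varepsilon$ satisfy (2).

Put $n=B+1$ and $\bar p(u)=\sum_zq_u(z)\phi_u(z)$. The expected time for the free walk to move a distance $n$ is
$$\frac n{u-1}\cdot\frac{u^n-1}{u^n+1}\le\min\Big(n^2,\frac n{|1-u|}\Big),$$
read as a limit at $u=1$. By that time any two copies of the queue have merged, and any copy of $W$ is absorbed. In (4), replace the initial state by a stationary one, and then replace $W^{(\tau)}_\Delta$ by its absorption point. This gives
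$$|p_\pm(u)-\bar p(u)|\le\frac2\Delta\min\Big(n^2,\frac n{|1-u|}\Big).\tag{6}$$

(a) The function $\bar p$ is smooth, and $\bar p'(u)\ge\operatorname{Cov}_{q_u}(Z,\phi_u(Z))/u>0$. So (6) implies (2) with $\varepsilon=C/\Delta$ for large $\Delta$.

(b) For $u<1$ we have $\phi_u(z)\le u^{B-z}$, so
$$\bar p(u)\le\frac n{\sum_{k=0}^Bu^{-k}}\le\frac2{B(1-u)}.$$
For $u>1$, the bound $1-\phi_u(z)\le u^{-z}$ similarly gives $1-\bar p(u)\le2/(B(u-1))$. With (6),
$$p_+(u)\le\frac{2+4/\delta}{B(1-u)}\quad(u<1),\qquad1-p_-(u)\le\frac{2+4/\delta}{B(u-1)}\quad(u>1).\tag{7}$$

Now let $|u-1|\le(\omega+1)/B$. Consider the event that, in a window of length $\delta B^2/3$, the free walk gains at least $n$ and never falls more than $B/4$ below its running maximum. By Donsker's theorem, this event and its mirror image have probability at least some $\alpha(\omega,\delta)>0$ for large $B$.

If the event occurs in the windows just before and just after $\tau\in[\Delta/3,2\Delta/3]$, then $W^{(\tau)}$ starts at $3B/4$ or higher and is absorbed at $B$. Thus $p_-(u)\ge\alpha^2/3$. The mirror event gives $1-p_+(u)\ge\alpha^2/3$. Together with (7), this proves (2) for $\varepsilon=C/B$.

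Finally, $c(z,u)\ge c(0,u)$, and $c(0,\cdot)$ is convex. By Jensen's inequality, any plan has drop rate at least
$$\frac{c(0,\lambda)}\Delta=\int_0^\lambda p_-(u)\,du\ge\frac{\alpha^2}{3B}$$
in an epoch with load $\lambda$. ∎

### A.2 Shadowing, Clipping and Routing

Define $\psi(v,u)=\int_v^up_+$ for $u\ge v$, and $\psi(v,u)=-\int_u^vp_-$ for $u<v$. This function is nondecreasing and $1$-Lipschitz in $u$.

**Lemma A.1.** *For all $z,y,u,v$, there is a coupling $(Z',Y')$ of $P_u(z,\cdot)$ and $P_v(y,\cdot)$ with*
$$c(z,u)+\mathbb E(Z'-Y')^+\le c(y,v)+(z-y)^++\Delta\psi(v,u).$$

*Proof.* Use common service clocks and nested arrival processes. Add a third queue that starts at $y$, has the arrivals of rate $u$, and ends at $\tilde Z$. Each extra drop of the first queue relative to the third reduces their positive difference by one, and this difference never grows. Hence
$$c(z,u)+\mathbb E(Z'-\tilde Z)^+\le c(y,u)+(z-y)^+.$$
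It remains to bound $c(y,u)-c(y,v)+\mathbb E(\tilde Z-Y')^+$. If $u\ge v$, then $\tilde Z\ge Y'$, and this equals $Q_{\rm id}(y,u)-Q_{\rm id}(y,v)$. If $u<v$, then $\tilde Z\le Y'$, and it equals $c(y,u)-c(y,v)$. In both cases (5) bounds it by $\Delta\psi(v,u)$. ∎

We use the lemma to run a *shadow system* $Y$ with shares $X$ beside the real system $Z$ with shares $x$, starting from $Y(0)=Z(0)$. After each epoch, draw $Y_j'$ from its conditional law given the observed $Z_j'$, with $u=\lambda_tx_j$ and $v=\lambda_tX_j$.

Given the past, the pairs $(Z_j',Y_j')$ are independent and have the coupling law. So $Y$ evolves exactly as a system with shares $X$, whatever real shares are used. Summing the lemma over nodes and epochs gives
$$D_T^{\rm real}\le D_T^{\rm shadow}+\frac1N\sum_{t<T}\sum_j\mathbb E\,\psi(\lambda_tX_j(t),\lambda_tx_j(t)).\tag{8}$$

**Lemma A.2.** *Let $X\ge0$ have mean $1$. There are $\varepsilon_\pm\in[0,\varepsilon]$ such that $\bar X=\operatorname{clip}_{[1-\varepsilon_-,1+\varepsilon_+]}(X)$ has mean $1$ and $\mathbb E\psi(\lambda X,\lambda\bar X)\le0$ for all $\lambda\in\Lambda$.*

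*Proof.* The functions $U(a)=\mathbb E(X-1-a)^+$ and $L(a)=\mathbb E(1-a-X)^+$ are continuous and nonincreasing, with $U(0)=L(0)$ and $L(1)=0$.

If $U(\varepsilon)\ge L(\varepsilon)$, take $\varepsilon_+=\varepsilon$ and choose $\varepsilon_-\le\min(\varepsilon,1)$ with $L(\varepsilon_-)=U(\varepsilon)$. Otherwise $\varepsilon<1$; take $\varepsilon_-=\varepsilon$ and choose $\varepsilon_+\le\varepsilon$ with $U(\varepsilon_+)=L(\varepsilon)$. In both cases the mean is preserved, and
$$\mathbb E\psi(\lambda X,\lambda\bar X)\le\lambda U(\varepsilon_+)\big[p_+(\lambda(1-\varepsilon_-))-p_-(\lambda(1+\varepsilon_+))\big].$$
The bracket is nonpositive by (2) and monotonicity. ∎

A *flow* is an antisymmetric function $f$ on the edges with $|f_{ij}|\le\kappa\le1/d$. Routing with $R_{ij}=f_{ij}^+$ is feasible and gives shares $x_i=1-\sum_jf_{ij}$. For target shares $1+\xi$, define the excess $e=x-1-\xi$ and
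$$H_\kappa(\xi)=\max_{S\subseteq\mathcal N}\big(-\xi(S)-\kappa|\partial S|\big).$$

**Lemma A.3.** *Some flow has $\sum_ie_i^+\le H_\kappa(\xi)$. The flow produced by $r$ rounds of step 2 has $\sum_ie_i^+\le H_\kappa(\xi)+Nd\kappa/(2\sqrt r)$.*

*Proof.* Let $f^*$ minimize $F=\frac12\|e\|_2^2$, with one variable per edge, and let $S=\{i:e_i^*>0\}$. Since $\partial F/\partial f_{ij}=e_j-e_i$, every edge from $S$ to its complement carries flow $\kappa$. Therefore $e^*(S)=-\xi(S)-\kappa|\partial S|$.

Step 2 is projected gradient descent on $F$, whose gradient is $2d$-Lipschitz. The standard rate [16, Theorem 3.1] gives
$$F(f^r)-F(f^*)\le\frac{2d\,\|f^*\|_2^2}{2r}\le\frac{Nd^2\kappa^2}{2r}.$$
The left side is at least $\frac12\|e^r-e^*\|_2^2$, because $e^*$ has minimal norm in a convex set. As $e^r-e^*$ sums to zero, its positive part has sum at most $\frac12\sqrt N\|e^r-e^*\|_2$. ∎

### A.3 Upper Bounds

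**Proof of Theorem 2.2.** Run the given policy on a shadow copy of $K_N$. In each epoch, apply Lemma A.2 to the empirical law of its shares $X_j$. The clipped shares $1+\xi_j$ satisfy $|\xi_j|\le\varepsilon$ and $\xi(\mathcal N)=0$. Hence
$$-\xi(S)\le\varepsilon\min(|S|,N-|S|)\le|\partial S|/d,$$
so $H_{1/d}(\xi)=0$. Lemma A.3 gives a flow with $e\le0$. Since $e$ sums to zero, $e=0$. Thus $G$ realizes the clipped shares exactly, and the last term of (8) is nonpositive. ∎

**Proof of Theorem 2.3.** Run the local policy for any plan, with $\kappa=4\varepsilon/\beta\le1/d$. Given the loads, the shadows are independent copies of the plan. So the variables $\xi_j=\bar X_j-1$ are independent, centred and bounded by $\varepsilon$. We have
$$\psi(\lambda_tX_j,\lambda_tx_j)\le\psi(\lambda_tX_j,\lambda_t\bar X_j)+\bar\lambda e_j^+.\tag{9}$$
By (8) and Lemmas A.2 and A.3, it suffices to prove
$$\mathbb EH_\kappa(\xi)\le\varepsilon N\sqrt{2\nu\log(\mathrm e/\nu)}.\tag{10}$$

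Let $\mathcal U$ be the span of the Laplacian eigenvectors with eigenvalue below $\beta$. Its dimension is $k=\nu N\ge1$. Given $S$, let $\varphi$ be the orthogonal projection of $\mathbf 1_S$ onto $\mathcal U$, and let $S'=\{\varphi>1/2\}$. The Laplacian quadratic form of $\mathbf 1_S$ is $|\partial S|$, so
$$|S\triangle S'|\le4\|\mathbf 1_S-\varphi\|_2^2\le4|\partial S|/\beta.$$
It follows that $-\xi(S)-\kappa|\partial S|\le-\xi(S')$.

The family of sets $\{\varphi>1/2\}$, $\varphi\in\mathcal U$, has VC dimension at most $k$. Indeed, any $k+1$ nodes support a nonzero vector $w\perp\mathcal U$ with $\sum_iw_i\ge0$. Then $\sum_iw_i(\varphi_i-\frac12)\le0$, so the subset $\{w>0\}$ cannot be cut out of these nodes.

By the Sauer–Shelah lemma, there are at most $(\mathrm eN/k)^k$ sets $S'$. Each $-\xi(S')$ is sub-Gaussian with variance proxy $N\varepsilon^2$. The expected maximum is therefore at most $\varepsilon\sqrt{2Nk\log(\mathrm eN/k)}$, which is (10). ∎

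**Proof of Theorem 2.4(a).** By Cheeger's inequality, the Laplacian of the limit almost surely has spectrum in $[\iota^2/(2d),2d]$. The moments of the empirical spectral law of $G_n$ are averages of bounded local functions. So these laws converge weakly to the expected spectral measure at the root. Hence $\nu_{G_n}(\beta)\to0$ for every $\beta<\iota^2/(2d)$.

Apply Theorem 2.3, let $n\to\infty$, and let $\beta$ increase to $\iota^2/(2d)$. This gives the bound on $J^r_\gamma$. Letting $r\to\infty$ and using (1) gives the convergence. ∎

**Proof of Theorem 2.5(a).** Use the same shadows, whose targets $\bar X_j\in[0,M]$ are conditionally independent with mean $1$. Let $\Gamma S$ be the set of nodes with a neighbour in $S$. By max-flow min-cut, all but
$$H=\max_S\big(|S|-\bar X(\Gamma S)\big)$$
units of traffic can be routed without exceeding any target. Route the rest arbitrarily, so that $\sum_je_j^+\le H$. By (8) and (9), it suffices to bound $\mathbb EH/N$.

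Let $\mathsf P$ be the random walk matrix of $G$. Its norm on vectors of sum zero is at most $1/(4\sqrt M)$.

Suppose $|S|\ge N/16$, and let $S_1=\mathcal N\setminus\Gamma S$. Since $\langle\mathbf 1_{S_1},\mathsf P\mathbf 1_S\rangle=0$, the expander mixing lemma gives $|S||S_1|\le N(N-|S|)/(16M)$. Thus $\bar X(S_1)\le N-|S|$, and
$$|S|-\bar X(\Gamma S)\le N-\bar X(\mathcal N).$$

Suppose $|S|<N/16$. Let $S_0=\{i\in S:(\mathsf P\bar X)_i\ge\frac12\}$, $y=\bar X\mathbf 1_{\Gamma S}$ and $w=\bar X(\Gamma S)$. Since $\|y\|_2^2\le Mw$,
$$\tfrac12|S_0|\le\langle\mathbf 1_{S_0},\mathsf Py\rangle\le\tfrac1{16}w+\tfrac14\sqrt{w|S_0|}.$$
This forces $w\ge|S_0|$.

Combining the two cases,
$$H\le\#\{i:(\mathsf P\bar X)_i<\tfrac12\}+(N-\bar X(\mathcal N))^+.$$
The first term has mean at most $N\mathrm e^{-d/(8M)}$ by the Chernoff bound. The second has mean at most $\sqrt{MN}$, since $\operatorname{Var}\bar X_j\le M$. ∎

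### A.4 Lower Bounds

Throughout this subsection the load is a constant $\lambda$.

**The stationary problem.** Call a law of $(Y,u)$ on $\mathcal Z\times[0,\infty)$ *invariant* if a step of $P_u$ preserves the law of $Y$. Let $g(v)$ be the infimum of $\mathbb Ec(Y,u)/\Delta$ over invariant laws with $\mathbb Eu=v$. The function $g$ is convex, and $g\le\ell$. By Lemma A.1, feeding the rates of a stationary shadow into a queue with any initial law adds at most $B$ expected drops. Hence $J_1^{\rm MF}\le g(\lambda)$.

We have $g(0)=0$, and $g(v)\ge c(0,v)/\Delta>0$ for $v>0$ by Jensen's inequality. By flow balance, $g(v)-v+1$ is the infimum of the idle fraction. It is positive, because rates at most $2v$ have probability at least $\frac12$, and it tends to zero as $v\to\infty$. Thus any subgradient $p$ of $g$ at $\lambda$ lies in $(0,1)$.

Fix such a $p$. Then $\rho=\Delta(g(\lambda)-p\lambda)$ is the infimum of $\mathbb E[c(Y,u)-p\Delta u]$ over all invariant laws with finite mean rate. Consider the operator
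$$\mathcal Th(z)=\min_{u\ge0}\,[Q_h(z,u)-p\Delta u].$$
The minimum exists because $c(z,u)\ge\Delta u-\Delta-B$ and $p<1$. The operator is nonexpansive in the supremum norm and commutes with adding constants. By (3), it preserves the condition $0\le\nabla h\le1$.

Brouwer's theorem, applied modulo constants, gives such an $h$ with $\mathcal Th-h$ constant. This constant is at most $\rho$, by integrating against any invariant law. It is at least $\rho$, by integrating against an invariant law of a minimizing rule. So the *slack*
$$s(z,u)=Q_h(z,u)-p\Delta u-h(z)-\rho$$
is continuous and nonnegative, and tends to infinity with $u$. Each zero set $A(z)=\{u:s(z,u)=0\}$ is nonempty and compact.

Under any network policy the rates sum to $N\lambda$, and the terms in $h$ telescope. Therefore
$$D_T\ge Tg(\lambda)+\frac1{N\Delta}\sum_{t<T}\sum_j\mathbb E\,s(Z_j(t),\lambda x_j(t))-\frac B\Delta.\tag{11}$$
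The same computation for plans shows that $J_1^{\rm MF}=g(\lambda)$.

Call a set $S$ a *$\sigma$-obstruction* if there is a state $z^*$ such that $\sum_{j\in S}s(z^*,\lambda x_j)\ge\sigma$ for every allowed share vector $x$.

**Lemma A.4.** *There are $s_0>0$ and $\theta\in(0,1)$, depending only on $\lambda,B,\Delta$, with the following property. If there are $k$ disjoint $\sigma$-obstructions of size at most $m$, then every policy using allowed share vectors satisfies*
$$J_1\ge J_1^{\rm MF}+\frac k{3N\Delta}\min(s_0,\sigma)\,\theta^{2m}.$$

*Proof.* For small $u>0$ we have $\ell(u)\le u^2<pu$. Hence $\rho<0$, and $s(0,0)=-\rho>0$. We can therefore choose $s_0>0$ and $0<u_0<u_1$ so that $s(z,u)<s_0$ implies $u\le u_1$, and also $u\ge u_0$ when $z=0$. Let $\theta$ be a positive lower bound, over all $z$, for $P_u(z,0)$ on $[0,u_1]$ and for $P_u(0,z)$ on $[u_0,u_1]$.

Consider an obstruction $S$ during three consecutive epochs. In the first, either its slack is at least $s_0$, or all its queues end empty with conditional probability at least $\theta^m$. If they are all empty, then in the second epoch either its slack is at least $s_0$, or all end in $z^*$ with probability at least $\theta^m$. In that case the slack in the third epoch is at least $\sigma$.

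So the expected slack over the three epochs is at least $\min(s_0,\sigma)\theta^{2m}$. Now apply (11). ∎

**Lemma A.5.** *For some state $z^*$, the set $A(z^*)$ lies strictly on one side of $\lambda$.*

*Proof.* Otherwise each $A(z)$ contains rates $u_z^-\le\lambda\le u_z^+$. For $z<B$, (3) gives
$$s(z+1,u)-s(z,u)=\mathbb E_z^u\nabla h(W_\Delta)-\nabla h(z).$$
This is nonnegative at $u=u_z^-$. At that rate, monotone coupling gives $\mathbb E_z^u\phi_\lambda(W_\Delta)\le\phi_\lambda(z)$. Thus $\chi=\nabla h-\phi_\lambda$ satisfies $\chi(z)\le\mathbb E_z^u\chi(W_\Delta)$.

The function $\chi$ vanishes at $-1$ and $B$, and absorption by time $\Delta$ has positive probability. So $\chi$ has no positive maximum. The same argument with $u=u_{z+1}^+$ shows that it has no negative minimum. Hence $\nabla h=\phi_\lambda$, which is strictly increasing.

By (4), $\partial_us$ is then nondecreasing in $u$. It is also strictly larger at $z=B$ than at $z=0$, because an epoch has no events with positive probability. The first-order conditions now give the contradiction
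$$0\le\partial_us(0,u_0^-)\le\partial_us(0,\lambda)<\partial_us(B,\lambda)\le\partial_us(B,u_B^+)=0.\qquad∎$$

By Lemma A.5, there are $\eta_0,\sigma>0$ such that $s(z^*,\lambda x)\ge\sigma$ either for all $x\le1+\eta_0$ or for all $x\ge1-\eta_0$. This gives the following criterion.

$(\star)$ *If a fixed weighted average of the shares in $S$ always lies in $[1-\eta_0,1+\eta_0]$, then $S$ is a $\sigma$-obstruction.*

**Proof of Theorem 2.4(b).** The net traffic across an edge is at most $1$, so $\big|x(S)-|S|\big|\le|\partial S|$. By $(\star)$, each nonempty $S$ with $|\partial S|\le\eta_0|S|$ is an obstruction.

Since $\iota=0$, there is a radius for which the ball around the root contains such a set with positive probability. By local convergence, the same holds around a fraction of the nodes of $G_n$ that stays bounded away from zero. As degrees are bounded, we can select linearly many disjoint balls among these. Apply Lemma A.4.

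The final equivalence follows from (a), (b) and Proposition 2.1(a). ∎

**Proof of Theorem 2.5(b).** Put
$$\Delta_-=\sup_{v>\lambda}\frac{v-\lambda}{\ell(v)}-1.$$
This is positive, because $\ell(v)=v-1+q_v(0)<v-\lambda$ for large $v$. Taking $v=1$ gives $\Delta_-\ge(1-\lambda)(B+1)-1$.

The subgradient inequality gives $p(v-\lambda)\le\ell(v)$. So $p<1/(1+\Delta)$ when $\Delta<\Delta_-$. A queue that starts full is full at time $\tau$ with probability at least $\mathrm e^{-\tau}$. By (4) and $\nabla h\ge0$,
$$\partial_us(B,u)\ge\alpha:=1-\mathrm e^{-\Delta}-p\Delta>0.$$
Hence $s(B,u)\ge\alpha u$.

A node and its neighbours have total share at least $1$, so they form an $\alpha\lambda$-obstruction. There are at least $N/(d^2+1)$ disjoint such sets, each of size at most $d+1$. Apply Lemma A.4. ∎

### A.5 Proofs for Section 3

**Proof of Corollary 3.1.** A connected graph with $N\ge m$ can be partitioned into connected pieces of sizes between $m$ and $dm$. To do so, root a spanning tree at a leaf, repeatedly cut off a minimal subtree with at least $m$ nodes, and attach the remainder to an adjacent piece.

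Each piece has Laplacian spectral gap at least $\beta=(dm)^{-2}$. Adding edges does not decrease Laplacian eigenvalues, so $\nu_G(\beta)\le1/m$. For large $B$, Theorem 2.3 and Proposition 2.1(b) bound the relative error by
$$2C^2\Big(\sqrt{2\log(\mathrm em)/m}+\frac{2d}{\beta\sqrt r}\Big).$$
Choose $m$, then $r$, and then $B_0$ so that $4dC/B_0\le\beta$. ∎

**Proof of Proposition 3.2.** (a) Let $\mathsf P$ be the random walk matrix. Symmetrized shares have the form $x=\mathbf 1-a+\mathsf P^\top a$ with $a\in[0,1]^{\mathcal N}$. For a node $j$, put $w=\sum_{k<m}\mathsf P^k\mathbf 1_{\{j\}}$. By reversibility, the entries of each summand add up to a number in $[1/d,d]$. Hence $\|w\|_1\ge m/d$, while
$$|\langle w,x-\mathbf 1\rangle|=|\langle\mathsf P^m\mathbf 1_{\{j\}}-\mathbf 1_{\{j\}},a\rangle|\le d.$$
For $m\ge d^2/\eta_0$, every ball of radius $m$ is therefore an obstruction by $(\star)$. There are linearly many disjoint such balls, and Lemma A.4 applies.

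(b) Run one queue in stationarity with the rule $u(z)=1+(B/2-z)/\Delta\in[\frac12,\frac32]$, in the spirit of [9]. Its free walk is the straight line from $z$ to $B/2$ plus a martingale. By Bernstein's maximal inequality, this martingale stays below $B/8$ in absolute value, except with probability at most $\alpha=2\mathrm e^{-1/(C'\delta)}$ for an absolute constant $C'$.

Reflection on $[0,B]$ is $2$-Lipschitz in the supremum norm [18]. So, outside the exceptional event, the queue ends in $(B/4,3B/4)$, and it touches no boundary if it also started there. Thus an epoch touches a boundary with probability at most $2\alpha$.

After a touch, compare the queue with a stationary copy at the same rate. The expected drops and the expected idle time in the rest of the epoch are each at most
$$B+\Delta\Big(\frac1{B+1}+|u-1|\Big)\le3B.$$
So the drop rate and the idle fraction are each at most $6\alpha/(\delta B)$. By flow balance, the mean rate is at least $1-6\alpha/(\delta B)$. Since the slopes of $g$ lie in $[0,1]$, we conclude that $J_1^{\rm MF}=g(1)\le12\alpha/(\delta B)$. ∎
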